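# Universal Acceleration without Error Accumulation for Stochastic Convex Optimization on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex composite problems whose main part is $(\delta,L)$-approximately smooth and is accessed through stochastic gradients. Rodomanov, Jiang and Stich gave two universal stochastic gradient methods for this setting: a slow one that tolerates the oracle error $\delta$, and a fast one that accumulates it. For a domain with a known diameter bound $D$ and variance at most $\sigma^2$, we give a single method whose expected error after $k$ queries is

$$O\Big(\frac{LD^2}{k^2}+\frac{(\sqrt{L\delta}+\sigma)D}{\sqrt k}+\delta\Big).$$

The method does not know $L$, $\delta$, $\sigma$ or $k$, and it uses no values of the main part. The rate is never worse in order than either earlier rate, and it can be smaller than both by a factor of $\sqrt k$. It is minimax optimal in high dimension when $\delta\le LD^2$. We extend the upper bound to state-dependent noise. Under an approximate smoothness condition on the variance, we also remove error accumulation from accelerated SVRG, for a prescribed budget and with a logarithmic factor in one term. Our methods evaluate the simple part of the objective and store $O(k)$ points, and the absolute constants are large.

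**Keywords:** stochastic convex optimization, universal methods, inexact oracle, error accumulation, accuracy certificates, variance reduction

## 1 Introduction

**Motivation.** Acceleration makes a gradient method sensitive to systematic errors. With the $(\delta,L)$-oracle of Devolder, Glineur and Nesterov [4], the gradient method has error $O(LD^2/k+\delta)$, while the fast gradient method has error $O(LD^2/k^2+k\delta)$. For a wide range of $\delta$, neither is the best choice.

Intermediate gradient methods [5] fill the gap. Their stochastic version, due to Dvurechensky and Gasnikov [7], has error

$$O\Big(\frac{LD^2}{k^p}+k^{p-1}\delta+\frac{\sigma D}{\sqrt k}\Big)\tag{1.1}$$

for an exponent $p\in[1,2]$ chosen in advance. Its stepsizes use $L$ and $\sigma$, and the best $p$ depends on $L$, $\delta$ and $k$. The deterministic method of Kamzolov, Dvurechensky and Gasnikov [11] adapts to smoothness, but its line search uses function values and the error level. The recent adaptive intermediate method of [19], designed for a different error model, also takes the error levels as inputs. The slow-down rules of [2] use the noise variance.

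Another line of work removes the need to know $L$ and $\sigma$. For unbiased gradients, see [12, 3] and, without a bounded domain, [10]. The closest work to ours is that of Rodomanov, Jiang and Stich [17], who allow a stochastic inexact oracle and require only $D$. Their methods UniSgd and UniFastSgd attain (1.1) for $p=1$ and $p=2$, respectively, and their two SVRG methods are divided in the same way. The user must therefore decide whether to accelerate without knowing $\delta$. Even the better decision can be far from optimal: for $\delta=LD^2/k^2$ and $\sigma=0$, both bounds have order $LD^2/k$, whereas $LD^2/k^{3/2}$ is attainable.

**Contributions.** We show that the amount of acceleration can be chosen automatically. All our upper bounds assume approximate smoothness and a domain with a known diameter bound.

1. In Section 3, we present a method, StableFastSgd, and its guarantee when the variance grows at most linearly with the function residual.
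2. In Section 4, we show that, under bounded variance, it attains (1.1) for all $p\in[1,2]$ at once, with no logarithmic loss. To our knowledge, this was previously possible only with known parameters.
3. In Section 5, we obtain the same improvement in terms of the variance at the minimizer, assuming that the variance is approximately smooth.
4. In Section 6, we improve both SVRG bounds of [17] under the same assumption, for a prescribed budget. We do not need the additional Assumption 6.1 of that paper.

Section 7 treats Hölder smooth problems. Table 1.1 compares the bounds, and the proofs are in the appendices.

**Table 1.1.** Expected residual after $O(k)$ stochastic queries, up to absolute constants. We write $\hat L=L_f+L_{\hat g}$, $\hat\delta=\delta_f+\delta_{\hat g}$ and $\mathcal N_k=\min\{\frac{\sigma D}{\sqrt k},\frac{\sigma_*D}{\sqrt k}+\frac{L_{\hat g}D^2}{k}+\delta_{\hat g}\}$. In the last two rows, $\log\log k\lesssim T\lesssim k$ and $\ell\asymp\log T+\log\log k$.

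| Method | Convergence rate | Full gradients |
|---|---|---|
| UniSgd [17] | $\frac{L_fD^2}{k}+\delta_f+\mathcal N_k$ | 0 |
| UniFastSgd [17] | $\frac{L_fD^2}{k^2}+k\delta_f+\mathcal N_k$ | 0 |
| **Theorems 4.1, 5.3** | $\frac{L_fD^2}{k^2}+D\sqrt{\frac{L_f\delta_f}{k}}+\delta_f+\mathcal N_k$ | 0 |
| UniSvrg [17] | $\frac{\hat LD^2}{k}+\hat\delta$ | $\log k$ |
| **Theorem 6.1** | $\frac{L_fD^2}{k^2}+D\sqrt{\frac{L_f\delta_f}{k}}+\frac{L_{\hat g}D^2}{k}+\hat\delta$ | $\log\log k$ |
| UniFastSvrg [17] | $\frac{\hat LD^2}{kT}+T\hat\delta$ | $T$ |
| **Theorem 6.2** | $\frac{\hat LD^2}{kT}+\hat\delta+\min\Big\{\frac{\hat LD^2}{k},T\hat\delta,D\sqrt{\frac{\ell\hat L\hat\delta}{k}}\Big\}$ | $T$ |

## 2 Preliminaries

**Notation.** Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $[a]_+=\max\{a,0\}$. For $M\ge0$, let $\operatorname{Prox}_\psi(x,g,M)$ be a minimizer of $\langle g,u\rangle+\psi(u)+\frac M2\|u-x\|^2$ over $u$.

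**Problem Formulation.** We consider

$$F^*=\min_{x\in Q}\,[F(x):=f(x)+\psi(x)],\qquad Q:=\operatorname{dom}\psi.$$

Here $f:\mathbb R^d\to\mathbb R$ is convex, and $\psi$ is proper, closed and convex. We can compute $\psi$ and $\operatorname{Prox}_\psi$. Fix a solution $x^*$ and put $r(x)=F(x)-F^*$. The first two assumptions are those of [17].

**Assumption 2.1.** There are $L_f,\delta_f\ge0$ and maps $\bar f,\bar g$ such that, for all $x,y\in\mathbb R^d$,

$$0\le\beta(x,y):=f(y)-\bar f(x)-\langle\bar g(x),y-x\rangle\le\frac{L_f}2\|y-x\|^2+\delta_f.$$

**Assumption 2.2.** We know $D>0$ such that $\|x-y\|\le D$ for all $x,y\in Q$.

A query to the stochastic oracle $\hat g$ at $x$ returns $g(x,\xi)$ for a fresh independent sample $\xi$, where $\mathbb E\,g(x,\xi)=\bar g(x)$. We denote such a query by $h\cong\hat g(x)$ and put $\operatorname{Var}(x)=\mathbb E\|g(x,\xi)-\bar g(x)\|_*^2$.

**Assumption 2.3.** There are $\sigma,\Lambda\ge0$ such that $\operatorname{Var}(x)\le\sigma^2+\Lambda r(x)$ for all $x\in Q$.

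This state-dependent noise model was studied in [9] for exact mean gradients and known constants. We will see that it covers both variance models of [17].

**Certificates.** We use the accuracy certificates of Nemirovski, Onn and Rothblum [15]; see [8] for inexact oracles. A *certificate* is a finite family $P=\{(\lambda_i,y_i)\}$ with $y_i\in Q$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Define

$$\bar y(P)=\sum_i\lambda_iy_i,\qquad \operatorname{res}(P)=\Big[\max_{u\in Q}\sum_i\lambda_i\big(\langle\bar g(y_i),y_i-u\rangle+\psi(y_i)-\psi(u)\big)\Big]_+.$$

Assumption 2.1 implies $f(y)-\delta_f\le\bar f(y)\le f(y)$, and hence

$$f(u)\ge f(y)+\langle\bar g(y),u-y\rangle-\delta_f.\tag{2.1}$$

Taking $u=x^*$ gives

$$r(\bar y(P))\le\sum_i\lambda_ir(y_i)\le\operatorname{res}(P)+\delta_f.\tag{2.2}$$

The oracle error appears only once in (2.2), however the points were generated.

We estimate residuals by resampling, in the spirit of [13]. Let $\operatorname{Est}(P,K)$ be given by the formula for $\operatorname{res}(P)$, with each $\bar g(y_i)$ replaced by the mean of $\lceil K\lambda_i\rceil$ fresh oracle answers at $y_i$. This takes at most $K+|P|$ queries and one call to $\operatorname{Prox}_\psi(\cdot,\cdot,0)$.

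## 3 Main Algorithm and Momentum Update Rule

Throughout, $\Gamma=2^{14}$. The inner routine receives a guess $\epsilon>0$ of the current residual and tries to produce a much better certificate.

**Algorithm 3.1** $\operatorname{Epoch}(x_0,\epsilon,K;D)$

1. Set $M=K\epsilon/(\Gamma D^2)$, $w_0=x_0$ and $t_1=1$.
2. For $i=1,\dots,K$, compute

$$\begin{aligned}
&h_i\cong\hat g(x_{i-1}),\qquad v_i=\operatorname{Prox}_\psi(w_{i-1},h_i,M),\qquad y_i=\frac{x_{i-1}+\Gamma t_iv_i}{1+\Gamma t_i},\\
&g_i'\cong\hat g(y_i),\qquad p_i=\frac{t_i}{t_i+\|g_i'-h_i\|_*^2/(MD)^2},\\
&g_i\cong\hat g(y_i),\qquad z_i=\operatorname{Prox}_\psi(w_{i-1},g_i,M),\qquad w_i=(1-p_i)w_{i-1}+p_iz_i,\\
&x_i=x_{i-1}+\frac{p_i}{Kt_i}(y_i-x_{i-1}),\qquad t_{i+1}=\frac{1+p_i}{2}\,t_i+\frac1K.
\end{aligned}$$

3. Return the certificate with points $y_i$ and weights $p_i/\sum_jp_j$.

We have $0<p_i\le1$ and $1/K\le t_i\le2$, so all points lie in $Q$.

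The two proximal steps come from Mirror-Prox [14], and querying at averaged points follows [12, 3]. The use of different coefficients for the query point and the running point comes from intermediate methods [5]. Damping an overly long step, instead of rejecting it, appears in a different setting in [1].

The new ingredient is the coupled rule for $p_i$ and $t_i$. The oracle error at step $i$ is multiplied by the momentum $1/(\Gamma t_i)$. The term $1/K$ steadily lowers this momentum, so it stays large only while the observed gradient differences are large. Such differences force large values of $\beta(y_i,x_{i-1})$, which cancel the amplified error. The separate sample $g_i'$ keeps $g_i$ unbiased given $p_i$.

The outer loop supplies the guess and keeps the better certificate.

**Algorithm 3.2** $\operatorname{StableFastSgd}(x_0;D)$

1. Draw $h\cong\hat g(x_0)$ and set $P_0=\{(1,\operatorname{Prox}_\psi(x_0,h,0))\}$.
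2. For $j=1,2,\dots$, with $K=2^j$:
   - Compute $\hat c=\operatorname{Est}(P_{j-1},K)$.
   - If $\hat c>0$, set $P'=\operatorname{Epoch}(\bar y(P_{j-1}),2\hat c,K;D)$. Otherwise set $P'=P_{j-1}$.
   - Compute $\hat c'=\operatorname{Est}(P',K)$.
   - Set $P_j=P'$ if $\hat c'<\hat c$, and $P_j=P_{j-1}$ otherwise.

Stage $j$ uses at most $7\cdot2^j$ queries, so $P_j$ is available after at most $14\cdot2^j-13$ queries. For $k\ge1$, define $\hat x_k=\bar y(P_j)$, where $j\ge0$ is the largest integer with $14\cdot2^j-13\le k$. Put

$$\mathcal E(k)=\frac{L_fD^2}{k^2}+D\sqrt{\frac{L_f\delta_f}{k}}+\delta_f+\frac{\sigma D}{\sqrt k}+\frac{\Lambda D^2}{k}.$$

Our main result is the following (see Appendices A and B).

**Theorem 3.1.** Suppose that Assumptions 2.1–2.3 hold. Let $x_0\in Q$ and $\sigma_0^2=\operatorname{Var}(x_0)$. For every $k\ge1$, Algorithm 3.2 computes $\hat x_k$ with at most $k$ queries, and

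$$\mathbb E\,F(\hat x_k)-F^*\lesssim\mathcal E(k)+\frac{\sigma_0D}{k^3}.$$

The last term is absorbed by the others in every application below.

## 4 Uniformly Bounded Variance

Taking $\Lambda=0$ in Theorem 3.1 and using $\sigma_0\le\sigma$ gives our first consequence.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 hold and that $\operatorname{Var}(x)\le\sigma^2$ on $Q$. Then, for all $k\ge1$,

$$\mathbb E\,F(\hat x_k)-F^*\lesssim\frac{L_fD^2}{k^2}+D\sqrt{\frac{L_f\delta_f}{k}}+\delta_f+\frac{\sigma D}{\sqrt k}.\tag{4.1}$$

For every $p\in[1,2]$, we have

$$2D\sqrt{L_f\delta_f/k}\le L_fD^2/k^p+k^{p-1}\delta_f.$$

Thus (4.1) implies the whole family (1.1), including Theorems 4.2 and 4.3 of [17] up to absolute constants. Apart from the floor $\delta_f$, inexactness costs only as much as unbiased noise of variance $L_f\delta_f$.

Knowing the parameters would not improve the rate. This follows from classical lower bounds and a reduction from [4] (see Appendix C).

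**Proposition 4.2.** Fix $k\ge1$, $D>0$, $L_f,\sigma\ge0$ and $0\le\delta_f\le L_fD^2$. In sufficiently high dimension, every randomized method making $k$ queries to $\hat g$ in $Q$ has worst-case expected error at least an absolute constant times the right-hand side of (4.1), over the problems of Theorem 4.1.

## 5 Implicit Variance Reduction

We next consider the refined variance model of [17]. Let $\operatorname{Var}(x,y)$ be the variance of $g(x,\xi)-g(y,\xi)$.

**Assumption 5.1.** There are $L_{\hat g},\delta_{\hat g}\ge0$ such that $\operatorname{Var}(x,y)\le2L_{\hat g}[\beta(x,y)+\delta_{\hat g}]$ for all $x,y\in\mathbb R^d$.

The vector $\bar g(x^*)$ need not satisfy the optimality condition, so $\beta(x^*,x)$ is not directly controlled by $r(x)$. A minimax argument avoids this difficulty. Both proofs for this section are in Appendix D.

**Lemma 5.2.** Under Assumptions 2.1, 2.2 and 5.1, for all $x,y\in Q$,

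$$\operatorname{Var}(x,y)\le4L_{\hat g}\,[r(x)+r(y)+2\delta_f+2\delta_{\hat g}].$$

**Theorem 5.3.** Suppose that Assumptions 2.1, 2.2 and 5.1 hold and that $\sigma_*^2=\operatorname{Var}(x^*)<\infty$. Then Algorithm 3.2 satisfies, for all $k\ge1$,

$$\mathbb E\,F(\hat x_k)-F^*\lesssim\frac{L_fD^2}{k^2}+D\sqrt{\frac{L_f\delta_f}{k}}+\frac{L_{\hat g}D^2}{k}+\frac{\sigma_*D}{\sqrt k}+\delta_f+\delta_{\hat g}.$$

As in Section 4, this implies both Theorems 5.2 and 5.3 of [17] up to absolute constants, and no term grows with $k$.

## 6 Explicit Variance Reduction with SVRG

Suppose now that we can also query $\bar g$, and can evaluate $g(\cdot,\xi)$ at two points with the same sample. The SVRG oracle with center $\tilde x$ returns $g(x,\xi)-g(\tilde x,\xi)+\bar g(\tilde x)$. Recall that $\hat L=L_f+L_{\hat g}$ and $\hat\delta=\delta_f+\delta_{\hat g}$. The proofs for this section are in Appendix E.

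Given a budget $k\ge4$, set $J=\lceil\log_2\log_2k\rceil+1$ and $\tilde x_0=\operatorname{Prox}_\psi(x_0,\bar g(x_0),0)$. For $s=1,\dots,J$, let $\tilde x_s$ be the output of Algorithm 3.2 with budget $\lceil2^{s-J}k\rceil$, started at $\tilde x_{s-1}$ and run with the SVRG oracle centered there.

**Theorem 6.1.** Under Assumptions 2.1, 2.2 and 5.1, this procedure makes $O(k)$ queries to $\hat g$ and $O(\log\log k)$ queries to $\bar g$, and

$$\mathbb E\,F(\tilde x_J)-F^*\lesssim\frac{L_fD^2}{k^2}+D\sqrt{\frac{L_f\delta_f}{k}}+\frac{L_{\hat g}D^2}{k}+\hat\delta.\tag{6.1}$$

The right-hand side is at most a constant times the UniSvrg bound $\hat LD^2/k+\hat\delta$. The doubly logarithmic number of epochs comes from a square-root recursion, as in [18, 17].

Additional full gradients give a further improvement. We run UniFastSvrg with several epoch lengths and merge the results with $\tilde x_J$ by bisection.

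**Theorem 6.2.** Suppose that Assumptions 2.1, 2.2 and 5.1 hold. Let $k\ge4$ and $T$ be integers with $T_0:=2\lceil\log_2\log_2k\rceil\le T\le k$, and put $\ell=\log_2T+T_0$. There is a method with inputs $x_0,D,k,T$ that makes $O(k)$ queries to $\hat g$ and $O(T)$ queries to $\bar g$, and returns $\hat x$ with

$$\mathbb E\,F(\hat x)-F^*\lesssim\frac{\hat LD^2}{kT}+\hat\delta+\min\Big\{\frac{\hat LD^2}{k},\ T\hat\delta,\ D\sqrt{\frac{\ell\hat L\hat\delta}{k}}\Big\}.$$

The first two entries of the minimum recover the rates of UniSvrg and UniFastSvrg. For $\hat\delta=\hat LD^2/(kT)$, the third improves both by a factor of $\sqrt{T/\ell}$. We do not know whether $\ell$ can be removed.

## 7 Application to Hölder Smooth Problems

Suppose that a Hölder smooth function is observed with an unknown error $\delta\ge0$, in the sense that

$$0\le\beta(x,y)\le\frac{H}{1+\nu}\|x-y\|^{1+\nu}+\delta\qquad\text{for all }x,y\in\mathbb R^d,\tag{7.1}$$

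where $H>0$ and $\nu\in[0,1]$. We use the convention $0^0=1$.

**Corollary 7.1.** Under (7.1), Assumption 2.2 and $\operatorname{Var}\le\sigma^2$ on $Q$, Algorithm 3.2 satisfies

$$\mathbb E\,F(\hat x_k)-F^*\lesssim\frac{HD^{1+\nu}}{k^{(1+3\nu)/2}}+\frac{\big[(H\delta^\nu)^{1/(1+\nu)}+\sigma\big]D}{\sqrt k}+\delta.$$

*Proof.* By Young's inequality, for every $s>0$, Assumption 2.1 holds with $L_f=H^{2/(1+\nu)}s^{-(1-\nu)/(1+\nu)}$ and $\delta_f=\delta+s$. Choose $s=\max\{\delta,HD^{1+\nu}k^{-3(1+\nu)/2}\}$. Then $\delta_f\le2s$ and $L_fD^2\le sk^3$. The first two terms of (4.1) are therefore at most a constant times $D\sqrt{L_fs/k}=D(Hs^\nu)^{1/(1+\nu)}/\sqrt k$. Substituting $s$ gives the claim. ∎

## 8 Conclusions

Under bounded variance, a diameter bound suffices to attain the optimal trade-off between acceleration and oracle error. Our results concern orders of oracle complexity. The absolute constant in our proof of Theorem 3.1 is about $10^{20}$, and we have not tried to reduce it. The method also stores $O(k)$ points, whereas those of [17] store $O(1)$. A version with small constants and constant memory remains open.

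## A Analysis of One Epoch

In Appendices A–C, we abbreviate $L=L_f$ and $\delta=\delta_f$. We first recall a standard inexact form of cocoercivity.

**Lemma A.1.** Under Assumption 2.1, $\|\bar g(y)-\bar g(x)\|_*^2\le2L[\beta(y,x)+\delta]$ for all $x,y$.

*Proof.* For every $a\in\mathbb R^d$,

$$\bar f(y)+\langle\bar g(y),x+a-y\rangle\le f(x+a)\le f(x)+\langle\bar g(x),a\rangle+\tfrac L2\|a\|^2+\delta.$$

Hence $\langle\bar g(y)-\bar g(x),a\rangle-\frac L2\|a\|^2\le\beta(y,x)+\delta$. Take the supremum over $a$. ∎

**Lemma A.2.** Suppose that Assumptions 2.1–2.3 hold. Let $\epsilon>0$ satisfy $r(x_0)\le\epsilon$ and $\Gamma^4\mathcal E(K)\le\epsilon$. Then the output $P'$ of Algorithm 3.1 satisfies

$$\mathbb E\min\{\operatorname{res}(P'),\epsilon\}\le320\,\epsilon/\Gamma.$$

*Proof.* **Step 1: normalization and notation.** Divide the norm by $D$, and divide the objective and the oracle by $MD^2$. The iterates are unchanged, so we may assume $D=M=1$ and $\epsilon=\Gamma/K$. With $\theta=\Gamma^{-3}$, the hypothesis $K\mathcal E(K)\le\theta$ gives

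$$\max\{L/K,\ KL\delta,\ K\delta,\ K\sigma^2,\ \Lambda\}\le\theta.\tag{A.1}$$

Write

$$r_i=r(x_i),\quad\rho_i=r(y_i),\quad\beta_i=\beta(y_i,x_{i-1}),\quad m_i=\frac1{\Gamma t_i},$$

$$d_i=\|\bar g(y_i)-h_i\|_*,\quad e_i=g_i-\bar g(y_i),\quad V_i=\operatorname{Var}(y_i),\quad\phi(d)=\min\{d,d^2\}.$$

Let $\mathbb E_i$ denote expectation given all samples up to and including $h_i$, and put $\bar p_i=\mathbb E_ip_i$. Under this conditioning, $t_i,v_i,y_i,d_i,V_i$ are fixed.

Let $n$ be the first index with $r_n>\Gamma^2/K$, or $n=K$ if there is none. The event $\{i\le n\}$ is determined before $h_i$ is drawn, and it implies $r_{i-1}\le\Gamma^2/K$. All sums below run over $1\le i\le n$. Define

$$N=\sum(1-p_i),\qquad S=\sum\frac1{Kt_i},\qquad X=\sum p_im_i\beta_i,\qquad Z=1+\sum p_im_i(\rho_i-r_{i-1}),$$

$$R=\max_{u\in Q}\sum p_i\big[\langle\bar g(y_i),y_i-u\rangle+\psi(y_i)-\psi(u)+\delta\big].$$

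Convexity gives $r_i-r_{i-1}\le\frac\Gamma Kp_im_i(\rho_i-r_{i-1})$. Together with $r_0\le\Gamma/K$ and (2.1), this yields

$$Z\ge\frac K\Gamma r_n\ge0,\qquad R\ge\sum p_i\rho_i\ge0,\qquad X\ge0.\tag{A.2}$$

We will show that $Y:=\mathbb E[R+X+Z]\le100$.

**Step 2: two pathwise bounds.** Since $t_i(1-p_i)=2(t_i-t_{i+1}+1/K)$, we have

$$\sum t_i(1-p_i)\le4.\tag{A.3}$$

Also, $t_{i+1}/t_i\ge\frac{1+p_i}2\big(1+\frac1{Kt_i}\big)$. Using $\log_2(1+a)\ge a$ on $[0,1]$, we get $\log_2(t_{i+1}/t_i)\ge p_i-1+\frac1{Kt_i}$. As $t_1=1$ and $t_{n+1}\le2$, summation gives

$$S\le N+1.\tag{A.4}$$

**Step 3: the energy inequality.** For $z=\operatorname{Prox}_\psi(w,g,1)$ and $u\in Q$, optimality implies

$$\langle g,z-u\rangle+\psi(z)-\psi(u)\le\tfrac12\big(\|w-u\|^2-\|z-u\|^2-\|w-z\|^2\big).$$

Apply this to $z_i$ with comparison point $u$, and to $v_i$ with comparison point $z_i$. Adding the results gives

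$$\begin{aligned}\langle g_i,v_i-u\rangle+\psi(v_i)-\psi(u)\le{}&\tfrac12\big(\|w_{i-1}-u\|^2-\|z_i-u\|^2\big)\\&+\langle g_i-h_i,v_i-z_i\rangle-\tfrac12\|v_i-z_i\|^2.\end{aligned}$$

With $a=\|v_i-z_i\|\le1$, the second line is at most

$$(d_ia-a^2/4)+(\|e_i\|_*a-a^2/4)\le\phi(d_i)+\|e_i\|_*^2.$$

Multiplying by $p_i$ and using the convexity of $\|\cdot-u\|^2$, we obtain

$$p_i[\langle g_i,v_i-u\rangle+\psi(v_i)-\psi(u)]\le\tfrac12\big(\|w_{i-1}-u\|^2-\|w_i-u\|^2\big)+p_i[\phi(d_i)+\|e_i\|_*^2].\tag{A.5}$$

Next, $y_i-v_i=m_i(x_{i-1}-y_i)$, and convexity gives $\psi(y_i)-\psi(v_i)\le m_i[\psi(x_{i-1})-\psi(y_i)]$. Moreover,

$$\langle\bar g(y_i),x_{i-1}-y_i\rangle=f(x_{i-1})-\bar f(y_i)-\beta_i\le f(x_{i-1})-f(y_i)+\delta-\beta_i.$$

Therefore

$$\langle\bar g(y_i),y_i-v_i\rangle+\psi(y_i)-\psi(v_i)\le m_i(r_{i-1}-\rho_i+\delta-\beta_i).\tag{A.6}$$

Add $p_i$ times (A.6) to (A.5), sum over $i$, and maximize over $u$. This gives

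$$R+X+Z\le\frac32+K\delta+\frac{K\delta}\Gamma S+\sum p_i[\phi(d_i)+\|e_i\|_*^2]+\sup_{u\in Q}\sum p_i\langle e_i,u-v_i\rangle.\tag{A.7}$$

**Step 4: the effect of damping.** Fix $i\le n$. The definition of $v_i$ gives $\langle h_i,v_i-x_{i-1}\rangle+\psi(v_i)-\psi(x_{i-1})\le\frac12$. By (2.1) and the convexity of $\psi$,

$$\begin{aligned}\rho_i&\le r_{i-1}+\delta+\frac{\Gamma t_i}{1+\Gamma t_i}\big[\langle\bar g(y_i),v_i-x_{i-1}\rangle+\psi(v_i)-\psi(x_{i-1})\big]\\&\le\Gamma^2/K+\delta+\Gamma t_i(d_i+\tfrac12).\end{aligned}$$

Assumption 2.3, (A.1) and $t_i\ge1/K$ now imply

$$V_i\le\theta\big(2+\Gamma^2+\tfrac32\Gamma\big)t_i\max\{1,d_i\}\le\tfrac14t_i\max\{1,d_i\}.\tag{A.8}$$

These bounds also justify taking expectations. Indeed, $\bar g$ is bounded on $Q$ by Lemma A.1, and $h_i$ has bounded conditional variance on $\{i\le n\}$. So $d_i^2$, $\rho_i$ and $V_i$ are integrable on that event, and (A.7) gives $Y<\infty$.

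We claim that

$$\bar p_i\phi(d_i)\le20\,t_i(1-\bar p_i)+8\,\bar p_iV_i.\tag{A.9}$$

Drop the index $i$. The claim is immediate if $d^2\le8V$. Otherwise, by Chebyshev's inequality, the event $\|g'-\bar g(y)\|_*>d/2$ has conditional probability at most $4V/d^2\le1/2$. Outside this event, $\|g'-h\|_*\ge d/2$, so $p\le4t/(4t+d^2)$. Consequently,

$$1-\bar p\ge\frac{d^2}{2(4t+d^2)},\qquad\bar p\le\frac{4(t+V)}{d^2}.$$

If $d^2\le4t$, the first inequality gives $\bar p\phi(d)\le d^2\le16t(1-\bar p)$. If $d^2>4t$, it gives $1-\bar p\ge1/4$. In that case, the second inequality and (A.8) give

$$\bar p\phi(d)\le\frac{4(t+V)}{\max\{1,d\}}\le5t\le20t(1-\bar p).$$

This proves (A.9).

Put $W=\mathbb E\sum p_iV_i$. By Assumption 2.3, (A.1) and (A.2), we have $W\le\theta(1+Y)$. By (A.9) and (A.3),

$$\mathbb E\sum p_i\phi(d_i)\le80+8W.$$

The quantities $p_i$, $v_i$ and the event $\{i\le n\}$ are determined before $g_i$ is drawn. Hence $\mathbb E\sum p_i\|e_i\|_*^2=W$ and $\mathbb E\sum p_i\langle e_i,x_0-v_i\rangle=0$. Orthogonality of martingale differences then gives

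$$\mathbb E\sup_{u\in Q}\sum p_i\langle e_i,u-v_i\rangle\le\mathbb E\Big\|\sum p_ie_i\Big\|_*\le\sqrt W\le\frac{1+W}2.$$

Substituting these estimates into (A.7), we find

$$Y\le82+\theta+10\theta(1+Y)+\frac{K\delta}\Gamma\,\mathbb ES.\tag{A.10}$$

**Step 5: cancelling the accumulated error.** We have $\mathbb E_i\|g_i'-h_i\|_*^2=d_i^2+V_i$. Jensen's inequality gives $\bar p_i\ge t_i/(t_i+d_i^2+V_i)$, that is, $1-\bar p_i\le\bar p_i(d_i^2+V_i)/t_i$. Thus

$$\mathbb EN\le\mathbb E\sum\frac{p_i}{t_i}(d_i^2+V_i).$$

For $i\le n$, Lemma A.1 and Assumption 2.3 give

$$d_i^2\le4L(\beta_i+\delta)+2\|h_i-\bar g(x_{i-1})\|_*^2,\qquad V_i\le\sigma^2+\frac{\Lambda\Gamma^2}K+\Lambda(\rho_i-r_{i-1}).$$

Keep the factor $p_i$ in the terms containing $\beta_i$ and $\rho_i-r_{i-1}$, and bound it by one elsewhere. Since $t_i$ is determined before $h_i$ is drawn, we get

$$\mathbb EN\le4L\Gamma\,\mathbb EX+\Lambda\Gamma\,\mathbb E[Z-1]+(4KL\delta+3K\sigma^2+3\Lambda\Gamma^2)\,\mathbb ES.$$

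The last coefficient is at most $\theta(7+3\Gamma^2)\le4/\Gamma$. Using (A.4) and rearranging yields

$$\mathbb EN\le2\Gamma(4L+\Lambda)Y+8/\Gamma.\tag{A.11}$$

By (A.4), (A.11) and (A.1),

$$\frac{K\delta}\Gamma\,\mathbb ES\le2(4KL\delta+K\delta\Lambda)Y+\theta\le10\theta Y+\theta.$$

So (A.10) becomes $Y\le82+12\theta+20\theta Y$, which implies $Y\le100$.

**Step 6: conclusion.** By (A.2) and Markov's inequality, $\mathbb P(r_n>\Gamma^2/K)\le100/\Gamma$. By (A.11) and (A.1),

$$\mathbb EN\le1000K/\Gamma^2+8/\Gamma\le9K/\Gamma,$$

so $\mathbb P(N>K/2)\le18/\Gamma$. Outside these two events, we have $n=K$ and $\sum p_i\ge K/2$, and hence $\operatorname{res}(P')\le2R/K$. Therefore

$$\mathbb E\min\{\operatorname{res}(P'),\epsilon\}\le\frac{200}K+\frac{118}\Gamma\,\epsilon=\frac{318}\Gamma\,\epsilon.\qquad∎$$

## B Proof of Theorem 3.1

**Lemma B.1.** Suppose that Assumptions 2.1–2.3 hold. Fix a certificate $P$, and let $c=\operatorname{res}(P)$, $\hat c=\operatorname{Est}(P,K)$ and $\eta=[\,|\hat c-c|-c/4\,]_+$. Then $\mathbb E\eta\le5\mathcal E(K)$.

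*Proof.* Write $\mathcal E=\mathcal E(K)$, and let $\zeta_i$ be the error of the sample mean at $y_i$. Then

$$|\hat c-c|\le\Big|\sum_i\lambda_i\langle\zeta_i,y_i-x^*\rangle\Big|+D\Big\|\sum_i\lambda_i\zeta_i\Big\|_*.$$

By independence and (2.2), each of the two terms has second moment at most

$$\frac{D^2}K\sum_i\lambda_i\operatorname{Var}(y_i)\le\frac{D^2}K[\sigma^2+\Lambda(c+\delta)]\le\mathcal E(c+2\mathcal E).$$

Thus $\mathbb E|\hat c-c|^2\le4\mathcal E(c+2\mathcal E)$. This settles the case $\mathcal E=0$. Otherwise, apply $|b|\le a+b^2/(4a)$ with $a=c/4+\mathcal E$ to get $\eta\le\mathcal E+|\hat c-c|^2/(c+4\mathcal E)$, and take expectations. ∎

*Proof of Theorem 3.1.* Put $c_j=\operatorname{res}(P_j)$. Condition on the history before stage $j$, and write $c=c_{j-1}$, $c'=\operatorname{res}(P')$ and $\mathcal E=\mathcal E(2^j)$. Let $\eta,\eta'$ be the quantities from Lemma B.1 for the two estimates. Each has expectation at most $5\mathcal E$, and

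$$\tfrac34c-\eta\le\hat c\le\tfrac54c+\eta,\qquad\tfrac34c'-\eta'\le\hat c'\le\tfrac54c'+\eta'.$$

The selection rule therefore gives

$$\tfrac34c_j\le\min\{\hat c,\hat c'\}+\eta+\eta'\le\min\{\hat c,\tfrac54c'\}+\eta+2\eta'.$$

Once $\hat c$ is known, at least one of the following cases holds.

- $2\hat c\ge c+\delta$ and $2\hat c>\Gamma^4\mathcal E$. By (2.2), Lemma A.2 applies with $\epsilon=2\hat c$. The conditional expectation of $\min\{\hat c,\frac54c'\}$ is then at most $800\hat c/\Gamma\le\hat c/20$.
- $2\hat c\le\Gamma^4\mathcal E$.
- $2\hat c<c+\delta$. Since $c\le\frac43(\hat c+\eta)$, this implies $\hat c\le2\eta+\frac32\delta$.

Combining the cases and using $\delta\le\mathcal E$, we obtain

$$\tfrac34\mathbb Ec_j\le\tfrac1{20}\big(\tfrac54c+5\mathcal E\big)+\big(\tfrac12\Gamma^4+10+\tfrac32+15\big)\mathcal E.$$

Removing the conditioning gives

$$\mathbb Ec_j\le\tfrac18\mathbb Ec_{j-1}+\Gamma^4\mathcal E(2^j).\tag{B.1}$$

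For the point $y$ of $P_0$, optimality gives $c_0\le D\|\bar g(y)-h\|_*$. By Lemma A.1, $\|\bar g(y)-\bar g(x_0)\|_*\le LD+2\sqrt{L\delta}$. Hence $\mathbb Ec_0\le2\mathcal E(1)+\sigma_0D$.

Since $\mathcal E(2^i)\le4^{j-i}\mathcal E(2^j)$ for $i\le j$, unrolling (B.1) yields

$$\mathbb Ec_j\le2\Gamma^4\mathcal E(2^j)+8^{-j}\sigma_0D.$$

The index $j$ defining $\hat x_k$ is deterministic and satisfies $2^j>k/28$. The theorem follows from (2.2). ∎

## C Proof of Proposition 4.2

We use three classical lower bounds [16]; see also [6] for the first two in the randomized setting. Let $Q$ be a Euclidean ball of diameter $D$ in sufficiently high dimension. Every randomized method making $k$ queries in $Q$ has worst-case expected error at least an absolute constant times

- $LD^2/k^2$ on $L$-smooth convex functions with exact gradients;
- $GD/\sqrt k$ on $G$-Lipschitz convex functions with exact subgradients;
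- $\sigma D/\sqrt k$ on linear functions with unbiased gradients of variance at most $\sigma^2$.

The first and third classes are contained in ours. For the remaining two terms, we may assume $0<\delta\le LD^2$.

As observed in [4], a $G$-Lipschitz convex function satisfies

$$\beta(x,y)\le2G\|x-y\|\le\tfrac L2\|x-y\|^2+2G^2/L.$$

Taking $G=\sqrt{L\delta/2}$ gives the term $D\sqrt{L\delta/k}$.

For the term $\delta$, center $Q$ at the origin and use orthonormal coordinates. Put

$$s=\frac\delta{2D},\qquad\varphi(x)=\frac L2\big[|x_1|-D/2\big]_+^2,\qquad f_\pm(x)=\max\{\varphi(x),\,s(D/2\pm x_1)\}.$$

The function $\varphi$ is convex and $L$-smooth, and $0\le f_\pm-\varphi\le sD+s^2/(2L)\le\delta$. So both $f_+$ and $f_-$ satisfy Assumption 2.1 with $(\bar f,\bar g)=(\varphi,\nabla\varphi)$, and no method can distinguish them. On $Q$, both have minimum zero, while $f_++f_-=\delta/2$. The expected error on one of them is thus at least $\delta/4$.

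The largest of the four terms is at least a quarter of their sum. ∎

## D Proofs for Section 5

*Proof of Lemma 5.2.* Fix $\eta>0$. For $z\in Q$, define

$$\Psi_z(u)=\bar f(z)+\langle\bar g(z),u-z\rangle+\psi(u),\qquad C_z=\{u:\Psi_z(u)\le F^*-\delta_f-\eta\}.$$

Each $C_z$ is a compact subset of $Q$, because $\psi$ is closed and $Q$ is bounded. Also $z\notin C_z$, because $\Psi_z(z)\ge F(z)-\delta_f$. The sets $C_z$ therefore have empty intersection, and so does some finite subfamily $C_{z_1},\dots,C_{z_q}$.

It follows that $\max_i\Psi_{z_i}>F^*-\delta_f-\eta$ on $Q$. By the minimax theorem, there are weights $\lambda_i\ge0$ summing to one such that $\sum_i\lambda_i\Psi_{z_i}\ge F^*-\delta_f-\eta$ on $Q$. Since $\beta(z,u)=F(u)-\Psi_z(u)$, this means

$$\sum_i\lambda_i\beta(z_i,u)\le r(u)+\delta_f+\eta\qquad\text{for all }u\in Q.$$

For each $i$, Assumption 5.1 gives

$$\operatorname{Var}(x,y)\le2\operatorname{Var}(z_i,x)+2\operatorname{Var}(z_i,y)\le4L_{\hat g}[\beta(z_i,x)+\beta(z_i,y)+2\delta_{\hat g}].$$

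Average with the weights $\lambda_i$ and let $\eta\to0$. ∎

*Proof of Theorem 5.3.* We have $\operatorname{Var}(x)\le2\sigma_*^2+2\operatorname{Var}(x,x^*)$. By Lemma 5.2, Assumption 2.3 holds with $\sigma^2=2\sigma_*^2+16L_{\hat g}\hat\delta$ and $\Lambda=8L_{\hat g}$. Hence

$$\frac{\sigma D}{\sqrt k}\lesssim\frac{\sigma_*D}{\sqrt k}+\frac{L_{\hat g}D^2}k+\hat\delta.$$

Assumptions 2.1 and 5.1 also give $\sigma_0^2\le2\sigma_*^2+4L_{\hat g}(L_fD^2/2+\hat\delta)$, so $\sigma_0D\lesssim\sigma_*D+\hat LD^2+\hat\delta$. Substitute both estimates into Theorem 3.1. ∎

## E Proofs for Section 6

*Proof of Theorem 6.1.* The query counts follow by summing the budgets. Let $E$ be the right-hand side of (6.1), and put $\Delta_s=\mathbb E\,r(\tilde x_s)$. The point $\tilde x_0$ minimizes the lower model $\Psi_{x_0}$ from Appendix D. Therefore $\Delta_0\le L_fD^2/2+\delta_f\le k^2E$.

The SVRG oracle centered at $\tilde x$ has variance $\operatorname{Var}(x,\tilde x)$ at $x$, which vanishes at $x=\tilde x$. By Lemma 5.2, it satisfies Assumption 2.3 with $\Lambda=4L_{\hat g}$ and $\sigma^2=4L_{\hat g}[r(\tilde x)+2\hat\delta]$. Theorem 3.1 and Jensen's inequality give, for an absolute constant $C\ge1$,

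$$\Delta_s\le C\,4^{J-s}\big(E+\sqrt{E\Delta_{s-1}}\big).$$

If $E=0$, we are done. Otherwise, let $u_s=\log_2\max\{1,\Delta_s/E\}$. Then $u_0\le2\log_2k$ and

$$u_s\le\log_2(2C)+2(J-s)+u_{s-1}/2.$$

Unrolling gives $u_J\le2\log_2(2C)+4+2^{-J}u_0\le2\log_2(2C)+5$. ∎

The next lemma merges two candidates without evaluating $f$.

**Lemma E.1.** Suppose that Assumption 2.1 holds. Given $z,z'\in Q$ and $\eta\in(0,\frac12)$, one can use $\lceil2\log_2(1/\eta)\rceil$ queries to $\bar g$ to find $u\in[z,z']$ with

$$r(u)\le\min\{r(z),r(z')\}+\delta_f+2\eta\max\{r(z),r(z')\}.$$

*Proof.* Let $B=\max\{r(z),r(z')\}$ and $z_s=z+s(z'-z)$. For $s\in[0,1]$, define

$$\Phi(s)=f(z_s)+(1-s)\psi(z)+s\psi(z')-F^*,\qquad\gamma(s)=\langle\bar g(z_s),z'-z\rangle+\psi(z')-\psi(z).$$

The function $\Phi$ is convex, and $0\le r(z_s)\le\Phi(s)\le B$. It is therefore $(B/\eta)$-Lipschitz on $[\eta,1-\eta]$. By (2.1),

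$$\Phi(s')\ge\Phi(s)+\gamma(s)(s'-s)-\delta_f.\tag{E.1}$$

Start with $[a,b]=[\eta,1-\eta]$. At the midpoint $s$, set $b=s$ if $\gamma(s)\ge0$, and set $a=s$ otherwise. Stop when $b-a\le\eta^2$. The inequalities

$$\Phi(a)\le r(z)+\delta_f+\eta B,\qquad\Phi(b)\le r(z')+\delta_f+\eta B$$

hold initially by convexity, and after each update by (E.1) with $s'=0$ or $s'=1$. At termination, $\Phi(a)\le\Phi(b)+\eta B$. Return $u=z_a$. ∎

*Proof of Theorem 6.2.* We use Theorem 6.3 of [17]. Under Assumptions 2.1, 2.2 and 5.1, consider UniFastSvrg with epoch length $N\ge9$, run for $m\ge\max\{t_0,1\}$ epochs, where $t_0=\lceil\log_2\log_3N\rceil-1$. That theorem states that it makes $O(Nm)$ queries to $\hat g$ and $O(m)$ queries to $\bar g$, and has expected residual

$$O\Big(\frac{\hat LD^2}{N(m-t_0+1)^2}+m\hat\delta\Big).$$

If $N\le9k$ and $m\ge T_0$, then $t_0\le m/2$, so this is $O(\hat LD^2/(Nm^2)+m\hat\delta)$.

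**Candidates.** Put $A=\hat LD^2/k$, $I=\lfloor\log_2(T/T_0)\rfloor+1$, and $m_i=2^{i-1}T_0$ for $1\le i\le I$. Then $I\le\log_2T$ and $T/2<m_I\le T$.

Let $z_0$ be the point from Theorem 6.1. For $1\le i\le I$, let $z_i$ be the output of UniFastSvrg after $m_i$ epochs, with epoch length $9\lceil k/(Im_i)\rceil$ if $i<I$, and $9\lceil k/m_I\rceil$ if $i=I$. Together, these runs make $O(k)$ stochastic queries and $O(T)$ full queries. They satisfy

$$\mathbb Er(z_0)\lesssim A+\hat\delta,\qquad\mathbb Er(z_i)\lesssim\frac{IA}{m_i}+m_i\hat\delta\quad(i\ge1),\qquad\mathbb Er(z_I)\lesssim\frac AT+T\hat\delta.$$

Summing these bounds shows that $B:=\max_ir(z_i)$ has $\mathbb EB\lesssim T(A+\hat\delta)$.

**Merging.** Start from $z_I$ and merge it successively with $z_{I-1},\dots,z_0$, using Lemma E.1 with $\eta=T^{-3}$. Let $\hat x$ be the result. This takes $O(\log^2T)=O(T)$ full queries.

All intermediate points lie in the convex hull of the candidates, so their residuals are at most $B$. Candidate $z_i$ passes through at most $i+1$ merges. Hence, for every $i$,

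$$r(\hat x)\le r(z_i)+(i+1)\delta_f+2IT^{-3}B.$$

Since $i+1\le m_i$ for $i\ge1$, it follows that

$$\mathbb Er(\hat x)\lesssim\frac AT+\hat\delta+\min\Big\{A,\ T\hat\delta,\ \min_{1\le i\le I}\Big(\frac{IA}{m_i}+m_i\hat\delta\Big)\Big\}.$$

It remains to bound this minimum by $3\sqrt{\ell A\hat\delta}$. That is clear if $\hat\delta=0$. Otherwise, put $m_*=\sqrt{\ell A/\hat\delta}$.

- If $m_*\ge T$, then $T\hat\delta\le\sqrt{\ell A\hat\delta}$.
- If $T_0\le m_*<T$, choose $m_i\in(m_*/2,m_*]$ and use $I\le\ell$.
- If $m_*<T_0$, then $m_*<\ell$, so $A\le\ell\hat\delta$ and hence $A\le\sqrt{\ell A\hat\delta}$. ∎
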